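# On ranking interacting features by generalised correlation: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hall and Xue (2014) stated that, in an additive model with independent features and one interaction, their two-step ranking puts the strong features and the interaction first. Gaussian examples show that this is false under the printed conditions. A corrected theorem is given, with a short and elementary proof. If the original conditions hold, and the two interacting features have small but detectable marginal effects, then the first-step conclusion is valid as stated, and only products involving a strong feature can spoil the second. Under these assumptions the second conclusion holds for linear correlation with centred features. It also holds for any fixed polynomial degree if the correlations of the two factors are subtracted from that of each product.

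*Keywords:* Counterexample, feature ranking, generalised correlation, interaction, orthonormal polynomials

## 1. Introduction

Ranking by marginal association is a standard way of reducing a large number of features to a manageable one. The association can be measured by linear correlation (Fan and Lv, 2008), generalised correlation (Hall and Miller, 2009) or a marginal spline fit (Fan et al., 2011), for example. Hall and Xue (2014) extended the approach to interactions, by forming products of the leading features and ranking a second time. Their Theorem 1 asserts that the procedure recovers both the strong features and an interaction between two weak ones.

That theorem cannot be proved at its printed strength, because each of its two parts has a counterexample (section 4). The first part is repaired by stating an assumption that the original argument uses tacitly. The second has a more serious defect: the product of a strong feature and an irrelevant one can outrank the true interaction. Such confounding by main effects was identified, for quadratic regression, by Niu et al. (2018); see also Yu et al. (2019). Here the original conditions are shown to imply that both rankings follow their population versions, apart from near ties. The corrected theorem is then deduced in a few lines.

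The only earlier argument known to the present author is that of Hall and Xue. It splits a sample covariance according to the terms of the model, states four families of deviation bounds, makes them uniform using a net of polynomials, and treats the variances by rescaling and repeating these steps. The proof below needs one tail bound, which is proved directly, and one union bound. A single orthonormal system of bounded size serves for two features and their product, so no net, splitting or rescaling is required.

The ingredients are classical. Passing to a basis and its sample Gram matrix is the approach of Fan et al. (2011), the closest precedent for the proof. The truncation in Lemma 1 is of the type used by Fuk and Nagaev (1971), and the conditional expectations at (B.3) are the projections of Hoeffding (1948).

## 2. Methodology

### 2.1. Scores and generalised correlation

The data are $n$ independent copies of $(V_1,\ldots,V_p,Y)$, where the $V_j$s are features and $Y$ is the response. Fix $d\ge1$, and let $\mathcal H$ be the space of polynomials of degree at most $d$. For random variables $Z$ and $T$ put

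$$S(Z,T)=\sup_{h\in\mathcal H}\frac{\operatorname{cov}\{h(Z),T\}}{\operatorname{sd}\{h(Z)\}},\qquad R(Z,T)=\frac{S(Z,T)}{\operatorname{sd}(T)},\tag{1}$$

with $0/0=0$. Thus $R$ is generalised correlation. The *scores* of a feature and of a product are

$$s_j=S(V_j,Y),\qquad s_{jk}=S(V_jV_k,Y).$$

Their versions under the empirical distribution are $\hat s_j$ and $\hat s_{jk}$. Dividing these by the sample standard deviation of $Y$ gives the empirical generalised correlations $\hat\rho_j$ and $\hat\rho_{jk}$. The divisor is common to all of them, so scores and correlations produce the same rankings.

### 2.2. The two-step ranking

In Step 1 of Hall and Xue's procedure the features are listed in decreasing order of $\hat\rho_j$. In Step 2 the products of distinct pairs among the first $p'$ features are formed. These products and the $p$ features, collectively called *items*, are then listed in decreasing order of empirical generalised correlation. Ties may be broken in any way.

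## 3. Theoretical Properties

The model is

$$Y=\sum_{j=1}^r g_j(V_j)+\gamma_1(V_{j_1})\,\gamma_2(V_{j_2})+\epsilon,\tag{2}$$

where $r\le p$, both may depend on $n$, and $p\to\infty$. Hall and Xue's conditions (A.1)–(A.4) are set out in Appendix A. They make the features independent, bound certain moments, and restrict $p$ to polynomial growth. The features $1,\ldots,r_0$, with $r_0$ fixed, have non-vanishing effects and will be called *strong*. The interacting features are $j_1=r_0+1$ and $j_2=r_0+2$. The strong features and the product $V_{j_1}V_{j_2}$ will be called the *targets*.

The original theorem claims that, under (A.1)–(A.4), the following events have probability tending to 1.

**(I)** In Step 1 the strong features fill the first $r_0$ places, and $j_1$ and $j_2$ lie within places $r_0+1,\ldots,p'$.

**(II)** In Step 2 the targets fill the first $r_0+1$ places.

What those conditions do imply is the next result. Put $\delta_n=n^{-1/2}\log n$.

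**Theorem 1.** *Under (2) and (A.1)–(A.4) there is a constant $B$ such that, with probability tending to 1,*

$$\max_j|\hat s_j-s_j|\le B\delta_n\quad\text{and}\quad\max_{j<k}|\hat s_{jk}-s_{jk}|\le B\delta_n.$$

On this event, any two items whose scores differ by more than $2B\delta_n$ are ranked in their population order. Hence (I) and (II) are obtained whenever the population scores satisfy them with that margin.

To verify this in the model, the sizes of the marginal effects of $j_1$ and $j_2$ must be controlled. The printed conditions do not do so, since (A.1)(c) omits these two indices and the correlations in (A.4)(c) are unchanged when $g_j$ is rescaled. With $a_1<\frac12$ as in (A.4)(c), the following assumption is therefore added:

$$\operatorname{var}g_j(V_j)\to0,\qquad s_j\to0,\qquad\liminf_{n\to\infty}n^{a_1}s_j>0,\qquad\text{for }j=j_1,j_2.\tag{3}$$

The first part expresses Hall and Xue's informal description of these effects as small. It implies the second if $\gamma_1(V_{j_1})$ and $\gamma_2(V_{j_2})$ have mean zero. The last two parts are implicit in their proof, which places $\hat\rho_j$ between multiples of $n^{-a_1}$ and $n^{-a}$.

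Call a product an *echo* if at least one of its factors is strong, and define

$$\Delta=\min(s_1,\ldots,s_{r_0},s_{j_1j_2})-\max\{s_{jk}:V_jV_k\text{ is an echo formed in Step 2}\}.$$

Maximising over all echoes gives a non-random lower bound for $\Delta$.

**Theorem 2.** *Suppose that (2), (3) and (A.1)–(A.4) hold, and let $B$ be as in Theorem 1. With probability tending to 1, all of the following are true.*

*(a) Event (I) occurs.*

*(b) In Step 2 every target is present, and precedes every item that is neither a target nor an echo.*

*(c) Event (II) occurs if $\Delta>2B\delta_n$, and does not occur if $\Delta<-2B\delta_n$.*

*(d) If in Step 2 each product is ranked by $\hat\rho_{jk}-\hat\rho_j-\hat\rho_k$, single features still being ranked by $\hat\rho_j$, then (II) occurs whatever the value of $\Delta$.*

Part (c) shows that, given (3), the restriction placed on (II) is necessary as well as sufficient, apart from near ties. The restriction can be checked directly in some common cases.

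**Corollary 1.** *Suppose that the assumptions of Theorem 2 hold, and that*

$$E(V_k^m)\operatorname{cov}\{V_j^m,g_j(V_j)\}=0\qquad\text{for }j\le r_0,\ k\ne j,\ 1\le m\le d.\tag{4}$$

*Then the unmodified procedure satisfies (I) and (II) with probability tending to 1. In particular, (4) holds if $d=1$ and the features have mean zero. It holds for every $d$ if the features are symmetric about zero and $g_1,\ldots,g_{r_0}$ are odd.*

Symmetry plays a similar role in separating linear from quadratic terms in Hao and Zhang (2014, 2017). The three results are proved in Appendix B.

## 4. Counterexamples

### 4.1. A Gaussian model

Let $V_1,\ldots,V_p,\epsilon$ be independent $\mathrm N(0,1)$ variables. Take $d=2$, $r=r_0+2$, $p=n^2$, $p'=n$ and

$$Y=2\sum_{j=1}^{r_0}V_j^2+\theta_n(\sin V_{j_1}+\sin V_{j_2})+V_{j_1}V_{j_2}+\epsilon,\tag{5}$$

where $\theta_n$ is positive and bounded.

Conditions (A.1)–(A.4) hold with $a=\frac14$, $a_1=\frac13$, $a_2=\frac25$, $C_4=1$, $C_5=\frac12$ and $C_6=2$. Indeed, the moment inequalities follow from equivalence of norms on the span of $1,x,x^2,\sin x$. The four correlations in (A.4)(c) are, in order, $1$, $1$, $0$ (for all $j>r$) and a positive constant not depending on $\theta_n$.

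The centred quadratics in a feature $V$ have orthonormal basis $V$, $(V^2-1)/\sqrt2$. For a product $Z$ of two features the corresponding basis is $Z$, $(Z^2-1)/\sqrt8$. A score is the Euclidean length of the vector of covariances between $Y$ and the basis. Using symmetry, together with $E(V\sin V)=e^{-1/2}$ and $\operatorname{cov}(V_j^2V_k^2,2V_j^2)=4$, it follows that

$$s_1=\cdots=s_{r_0}=2\sqrt2,\qquad s_{j_1}=s_{j_2}=e^{-1/2}\theta_n,\qquad s_{j_1j_2}=1.$$

An echo has score $\sqrt2$ if it has one strong factor, and $2\sqrt2$ if it has two.

### 4.2. Failure of the second ranking

Take $\theta_n=n^{-1/4}$, so that (3) also holds. By Theorems 1 and 2(a), with probability tending to 1 at least $p'-1$ echoes are formed, and they and the strong features all precede the true interaction. The rank of the interaction then exceeds $p'=n$, whereas (II) says that it is at most $r_0+1$.

The source of the error is the last step of the original proof, which treats all products other than $V_{j_1}V_{j_2}$ as having vanishing correlation with $Y$.

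### 4.3. Failure of the first ranking without (3)

If $\theta_n=10$ then $s_{j_1}>s_1$, by a fixed amount. By Theorem 1, the first half of (I) fails with probability tending to 1.

If $\theta_n=n^{-1}$ then, by Chebyshev's inequality, the sample covariances of $Y$ with the two basis functions of $V_{j_1}$ are $O_p(n^{-1/2})$. The sample covariance matrix of the basis tends to the identity, and the sample variance of $Y$ has a positive limit. Therefore $\hat\rho_{j_1}=O_p(n^{-1/2})$.

Given the responses, the ordinary sample correlations between $Y$ and $V_k$, for $k>r$, are independent and have the usual normal-theory null distribution. Their absolute values are lower bounds for the $\hat\rho_k$s. For each fixed $M>0$, the proportion of these absolute values exceeding $Mn^{-1/2}$ tends in probability to $P\{|\mathrm N(0,1)|>M\}>0$. Since $p'/p\to0$, the second half of (I) fails with probability tending to 1.

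## 5. Limitations and discussions

The printed theorem might be defended by reading the four correlations in (A.4)(c) as correlations with $Y$, which is how its proof uses them. Theorem 2 covers that reading too, and then only the part $s_j\to0$ of (3) is needed; see the end of Appendix B. However, the example in section 4.2 satisfies the conditions so read, with a smaller $C_4$, so (II) remains false in general.

Near ties are not resolved here. Nor are dependent features, exponentially large $p$ or logistic ranking treated, all of which lie outside the original theorem.

The adjustment in Theorem 2(d) uses only quantities already computed. It has the form of the interaction information of McGill (1954), and the same purpose as the partial correlations of Niu et al. (2018). It could penalise a real interaction between strong features, a case excluded by (3), and no claim is made for it in that setting.

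## Appendix A. Conditions for Theorems 1 and 2

The conditions and their labels are those of Hall and Xue (2014), expressed in the notation at (1). They are required for all large $n$, with positive constants that do not depend on $n$. For $j>r$, $g_j$ is taken to be zero.

**(A.1)**

(a) The integer $r_0$ is fixed, with $1\le r_0\le r-2$, and $g_1,\ldots,g_{r_0},\gamma_1,\gamma_2$ are fixed, non-degenerate functions.

(b) $j_1=r_0+1$ and $j_2=r_0+2$.

(c) $\sup|g_j|\le C_1n^{-a}$ for $r_0+3\le j\le r$.

(d) $V_1,\ldots,V_p,\epsilon$ are independent.

(e) $r=O(n^a)$.

Since the distributions of the features may change with $n$, non-degeneracy is understood to mean that the variances of $g_1(V_1),\ldots,g_{r_0}(V_{r_0})$, $\gamma_1(V_{j_1})$ and $\gamma_2(V_{j_2})$ are bounded away from zero.

Next, let $\mathcal F_K$ be a class of distributions and $\mathcal G_K$ a class of functions with the following properties. For $V$ with distribution in $\mathcal F_K$, the $K$th absolute moments of $g(V)$ and $h(V)$ are uniformly bounded over $g\in\mathcal G_K$ and over those $h\in\mathcal H$ with unit second moment under $\mathrm N(0,1)$. Moreover, for $k=1,\ldots,K$,

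$$E|h(V)-Eh(V)|^{2k}\le C(K)\{\operatorname{var}h(V)\}^k,\qquad h\in\mathcal H,\tag{A.2}$$

$$E|g(V)-Eg(V)|^{2k}\le C(K)\{\operatorname{var}g(V)\}^k,\qquad g\in\mathcal G_K.\tag{A.3}$$

**(A.4)**

(a) The procedure in section 2.2 is used, with $p'\asymp\sqrt p$.

(b) The distributions of the features lie in $\mathcal F_K$, and the functions in (2) lie in $\mathcal G_K$.

(c) For constants $a\le a_1<a_2<\frac12$ and $C_5<1$,

$$\begin{aligned}
R\{V_j,g_j(V_j)\}&\ge C_4&&\text{for }j\le r_0,\\
R\{V_{j_1}V_{j_2},\gamma_1(V_{j_1})\gamma_2(V_{j_2})\}&\ge C_4,\\
R\{V_j,g_j(V_j)\}&\le n^{-a_2}&&\text{for at least }p-C_5p'\text{ indices }j,\\
R\{V_j,g_j(V_j)\}&\ge n^{-a_1}&&\text{for }j=j_1,j_2.
\end{aligned}$$

(d) $p=O(n^{C_6})$.

(e) $E|\epsilon|^{C_7}$ is bounded, and $K$ and $C_7$ are large enough in terms of $C_6$.

The proof shows that $K>4C_6+2$ and $C_7\ge2K$ suffice in (A.4)(e).

## Appendix B. Proofs

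### B.1. Proof of Theorem 1

**Lemma 1.** *Let $\bar U$ be the mean of independent copies $U_1,\ldots,U_n$ of $U$, where $EU=0$, $E|U|^K\le M$ and $K\ge2$. Then $P(|\bar U|>K\delta_n)=O(n^{1-K/2})$, with a constant depending only on $K$ and $M$.*

*Proof.* Put $W_i=\min(n^{-1/2}U_i,1)$, so that $EW_i\le0$ and $EW_i^2\le M^{2/K}/n$. Since $e^w\le1+w+w^2$ for $w\le1$, independence gives $E\exp(\sum_iW_i)\le\exp(M^{2/K})$. By Markov's inequality,

$$P(\bar U>K\delta_n)\le nP(U>n^{1/2})+P\Big(\sum_iW_i>K\log n\Big)\le Mn^{1-K/2}+n^{-K}\exp(M^{2/K}).$$

The same bound applies to $-U$. ∎

First, $EY^{2K}$ is bounded. The terms of (2) with $j\ge r_0+3$ total at most $C_1rn^{-a}=O(1)$ in absolute value. Each of the remaining $r_0+4$ terms has a bounded moment of order $2K$, by (A.3), (A.4)(b), (A.4)(e) and independence.

Fix $j<k$. For each of $V_j$ and $V_k$, choose an $L^2$-orthonormal basis, containing the constant 1, for the polynomials of degree at most $d$ in that variable. Multiply each member of the first basis by each member of the second, and omit the product $1\cdot1$. Call the resulting variables $\xi_1,\ldots,\xi_q$, where $q<(d+1)^2$. By independence and (A.2), they are centred and orthonormal, and their moments of order $2K$ are bounded uniformly in $j$, $k$ and $n$. Put $\xi_0=Y$.

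By the Cauchy–Schwarz inequality, the variables $\xi_u$ and $\xi_u\xi_v$, for $0\le u,v\le q$, have uniformly bounded $K$th absolute moments. Over all pairs $j<k$ there are $O(p^2)$ such variables. Centre each and apply Lemma 1. Outside an event of probability $O(p^2n^{1-K/2})=o(1)$, all their sample means are within $K\delta_n$ of their expectations. Then, uniformly in $j,k,u,v$,

$$\widehat{\operatorname{cov}}(\xi_u,\xi_v)=\operatorname{cov}(\xi_u,\xi_v)+O(\delta_n).$$

Let $Z$ be $V_j$, $V_k$ or $V_jV_k$, and let $h\in\mathcal H$. Then $h(Z)$ has degree at most $d$ in each of $V_j$ and $V_k$, so $h(Z)=c_0+\sum_{u=1}^qc_u\xi_u$ for some constants $c_u$. By continuity this identity holds throughout the support of $(V_j,V_k)$. Almost surely, therefore, it holds at the data points for all $h$ at once.

If $\operatorname{var}h(Z)=0$, the ratio defining $S(Z,Y)$ at (1) and its empirical version are both zero. Otherwise normalise $h$ so that $\operatorname{var}h(Z)=\sum_{u=1}^qc_u^2=1$. Then $\sum_{u=1}^q|c_u|\le d+1$, and bilinearity gives

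$$\widehat{\operatorname{cov}}\{h(Z),Y\}=\operatorname{cov}\{h(Z),Y\}+O(\delta_n),\qquad\widehat{\operatorname{var}}\,h(Z)=1+O(\delta_n).$$

Since $|\operatorname{cov}\{h(Z),Y\}|\le\operatorname{sd}(Y)=O(1)$, the two ratios differ by $O(\delta_n)$, uniformly in $h$ and $Z$. So do their suprema over $h$. ∎

### B.2. Proof of Theorem 2

The map $T\mapsto S(Z,T)$ is a seminorm, is at most $\operatorname{sd}(T)$, and vanishes when $T$ is independent of $Z$. Hence

$$s_j=\operatorname{sd}\{g_j(V_j)\}\,R\{V_j,g_j(V_j)\}\qquad\text{for }j\ne j_1,j_2,$$

$$s_{j_1j_2}\ge C_4\operatorname{sd}\{\gamma_1(V_{j_1})\gamma_2(V_{j_2})\}-\operatorname{sd}\{g_{j_1}(V_{j_1})\}-\operatorname{sd}\{g_{j_2}(V_{j_2})\}.$$

The variance of a product of independent variables is at least the product of their variances. Also, the indices in the third line of (A.4)(c) exclude $j_1$ and $j_2$, by the fourth line. Thus (A.1), (A.4) and (3) give, for some $c>0$ and all large $n$,

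$$\min(s_1,\ldots,s_{r_0},s_{j_1j_2})\ge c,\qquad\tau_n\equiv\max_{j>r_0}s_j\to0,\tag{B.1}$$

$$\min(s_{j_1},s_{j_2})\ge cn^{-a_1},\qquad s_j\le c^{-1}n^{-a_2}\ \text{ for at least }p-C_5p'\text{ indices }j.\tag{B.2}$$

Now let $\{j,k\}$ be any pair other than $\{j_1,j_2\}$. No term of (2) involves both $V_j$ and $V_k$, so

$$E(Y\mid V_j,V_k)=E(Y\mid V_j)+E(Y\mid V_k)-EY.$$

For $f=h(V_jV_k)$ put $f_j=E(f\mid V_j)$ and $f_k=E(f\mid V_k)$. By independence these are polynomials of degree at most $d$ in $V_j$ and $V_k$ respectively. Their variances are at most that of $f$. Consequently

$$\operatorname{cov}(f,Y)=\operatorname{cov}(f_j,Y)+\operatorname{cov}(f_k,Y)\le(s_j+s_k)\operatorname{sd}(f),\tag{B.3}$$

that is, $s_{jk}\le s_j+s_k$.

Assume from now on that $n$ is large and that the event in Theorem 1 occurs.

(a) By (B.1), the strong features have empirical scores at least $c-B\delta_n$, and the other features at most $\tau_n+B\delta_n$. The strong features therefore come first. By (B.2) and $a_1<a_2<\frac12$, both $j_1$ and $j_2$ precede at least $p-C_5p'$ features. Their ranks are thus at most $C_5p'<p'$.

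(b) By (a), the product $V_{j_1}V_{j_2}$ is formed. Every target has empirical score at least $c-B\delta_n$. By (B.1) and (B.3), an item that is neither a target nor an echo has empirical score at most $2\tau_n+B\delta_n$.

(c) In view of (b), event (II) occurs exactly when every target precedes every echo formed. The least empirical score of a target, minus the greatest empirical score of such an echo, is within $2B\delta_n$ of $\Delta$. Both assertions follow.

(d) The adjusted score $\hat s_{jk}-\hat s_j-\hat s_k$ is at least $c-2\tau_n-3B\delta_n$ for the pair $\{j_1,j_2\}$. By (B.3) it is at most $3B\delta_n$ for every other pair. Together with the bounds for single features in (a), this gives (II). ∎

### B.3. Proof of Corollary 1

Write $h(x)=\sum_{m=0}^db_mx^m$. If $j\le r_0$ then, in (B.3),

$$\operatorname{cov}(f_j,Y)=\sum_{m=1}^db_m\,E(V_k^m)\operatorname{cov}\{V_j^m,g_j(V_j)\}=0$$

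by (4). A strong factor therefore contributes nothing to (B.3), and every echo has score at most $\tau_n$. Thus $\Delta\ge c-\tau_n$, and parts (a) and (c) of Theorem 2 apply. In the two particular cases, the first factor in (4) vanishes for odd $m\le d$ and the second for even $m\le d$. ∎

Finally, (3) and (A.4)(c) were used only to obtain (B.1) and (B.2). Suppose instead that the second argument of each $R$ in (A.4)(c) is $Y$. Since $\operatorname{var}g_1(V_1)\le\operatorname{var}Y=O(1)$, scores and correlations are of the same order. Hence (B.2) and the first part of (B.1) are immediate. The second part of (B.1) follows from (A.1)(c) and $s_{j_1},s_{j_2}\to0$. This justifies the claim in section 5.

## References

Fan, J., Feng, Y., Song, R., 2011. Nonparametric independence screening in sparse ultra-high-dimensional additive models. Journal of the American Statistical Association 106, 544–557.

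Fan, J., Lv, J., 2008. Sure independence screening for ultrahigh dimensional feature space (with discussion). Journal of the Royal Statistical Society, Series B 70, 849–911.

Fuk, D. Kh., Nagaev, S. V., 1971. Probability inequalities for sums of independent random variables. Theory of Probability and Its Applications 16, 643–660.

Hall, P., Miller, H., 2009. Using generalized correlation to effect variable selection in very high dimensional problems. Journal of Computational and Graphical Statistics 18, 533–550.

Hall, P., Xue, J.-H., 2014. On selecting interacting features from high-dimensional data. Computational Statistics and Data Analysis 71, 694–708. (Statements and labels are cited from the authors' manuscript.)

Hao, N., Zhang, H. H., 2014. Interaction screening for ultrahigh-dimensional data. Journal of the American Statistical Association 109, 1285–1301.

Hao, N., Zhang, H. H., 2017. A note on high-dimensional linear regression with interactions. The American Statistician 71, 291–297.

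Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. The Annals of Mathematical Statistics 19, 293–325.

McGill, W. J., 1954. Multivariate information transmission. Psychometrika 19, 97–116.

Niu, Y. S., Hao, N., Zhang, H. H., 2018. Interaction screening by partial correlation. Statistics and Its Interface 11, 317–325.

Yu, G., Bien, J., Tibshirani, R., 2019. Reluctant interaction modeling. arXiv:1907.08414.
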